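\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EI}{\mathbb E_{\mathcal I}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{An Exponential Hierarchy for\\ Multivariate Fields of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fields of experts with multivariate potentials have been observed to outperform univariate ones. We ask whether more filters can make up for fewer variables, and prove that the price is exponential. For every $d$, there are Gaussian denoising problems that one convolutional expert of $d+1$ variables solves with exponentially small error, while the gain of experts of $d$ variables grows at most polylogarithmically with their number. The bound covers filters of any size, nonsmooth and weakly convex potentials, and every stationary point of the energy. We also prove a dichotomy for all norms: reproducing a pixelwise norm regularizer to accuracy $\epsilon$ with $d$-variate experts takes either polynomially or exponentially many of them. The $\ell_2$-norm is always in the first case. The $\ell_\infty$-norm on $D\ge3$ channels is in the second case for every $d<D$. A construction with exponentially many univariate experts shows that these bounds have the right form.
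\end{abstract}

\section{Introduction}

A variational denoiser maps a noisy image $\by$ to a minimizer, or at least a stationary point, of
\begin{equation}\label{eq:energy}
x\mapsto \tfrac12|x-\by|^2+R(x).
\end{equation}
In a field of experts (FoE) \cite{roth}, the regularizer $R$ is a sum of potentials, each applied to one filter response. Ducotterd and Unser \cite{mfoe} let each potential act jointly on $d$ responses. We call $d$ the \emph{arity}. Their multivariate model (MFoE), which is built on the $\ell_\infty$-norm, improves on univariate models and keeps improving with the number of filters after these have saturated. An $\ell_2$ version gives almost no improvement.

These experiments raise a basic question. Is arity a resource of its own, or could a larger univariate model do as well?

It is not enough to show that some multivariate function is not a sum of univariate ones. The model is judged by the solutions of \eqref{eq:energy}, and very different regularizers can have almost the same solutions. In particular, a model with large filters can give up a few pixels and use them as auxiliary variables. A lower bound has to account for every strategy of this kind. We prove such a bound and obtain the following results.

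\begin{itemize}
\item \textbf{Strict Hierarchy:} For suitable images with about $q$ colors, experts of arity $d$ denoise almost perfectly up to the noise level $q^{-1/d}$. Beyond it, their error cannot decay faster than a power of the logarithm of their number. Each additional variable therefore gives an exponential advantage (Theorem~\ref{thm:hier}).
\item \textbf{Dichotomy for Norms:} We identify exactly the norms that polynomially many experts of arity $d$ can reproduce. All other norms require exponentially many (Theorem~\ref{thm:norm}). This separates the $\ell_\infty$ and $\ell_2$ designs of \cite{mfoe}.
\item \textbf{Tightness:} Exponentially many univariate experts do suffice (Theorem~\ref{thm:upper}).
\item \textbf{Transfer Principle:} Both lower bounds follow from one theorem, which extends an obstruction on a single pixel to images of any size (Theorem~\ref{thm:transfer}).
\end{itemize}

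\section{Related Work}

Univariate FoE models have been trained by bilevel optimization \cite{chen} and under convexity or weak-convexity constraints \cite{crr,wcrr}; see \cite{survey} for a survey. Without constraints, sums of ridge functions are universal approximators \cite{pinkus}, and related ideas underlie the FRAME model \cite{frame}.

Convexity changes the picture. The limits of the norms $\|Wx\|_1$ are those whose dual ball is a zonoid \cite{bolker}, whereas the norms $\|Wx\|_\infty$ approximate every norm \cite{poly}. Similarly, infinitely wide two-layer networks of finite path norm cannot have curved singular sets \cite{barron}. These results concern the representation of a given function. Theorem~\ref{thm:upper} shows that obstructions of this type need not survive the passage to denoisers.

Width lower bounds for shallow networks \cite{eldan,daniely,safran} also concern explicit maps. They do not apply to the solution of \eqref{eq:energy}, which is an implicit map of unbounded depth. Statistical limits of convex regularization \cite{oymak,celentano} do not involve the arity.

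The closest mechanism that we know comes from polyhedral combinatorics. Conforti, Di Summa, and Faenza \cite{conforti} count faces to trade auxiliary variables against inequalities in extended formulations. In our setting the potentials have arbitrarily many pieces, no variable is marked as auxiliary, and accuracy is only required in mean square. We are not aware of an earlier superpolynomial separation between the denoisers of two arities.

Our proof uses Strassen's theorem \cite{strassen} and the convex order of projections, which for $d=1$ is the lift-zonoid order \cite{koshevoy}. Lemma~\ref{lem:reg} is a variant of the $K$-convexity bound for $\ell_1^M$ \cite{pisier}. The splitting of a filter into a head and a tail is borrowed from the study of threshold functions \cite{servedio}.

\section{Description of the Model}

\subsection{Notations and Definitions}

An image $x=(x_1,\dots,x_n)\in(\R^D)^n$ has $n$ pixels with $D$ channels. One may also read $x_i$ as a block of $D$ gray values. We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set, and $\|\cdot\|_F$ for the Frobenius norm. Convex functions are real-valued.

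A function $f$ has \emph{rank at most $d$} if $f=f\circ P$ for an orthogonal projector $P$ of rank at most $d$. If $R+\frac\gamma2|\cdot|^2$ is convex, we set $\partial R=\partial(R+\frac\gamma2|\cdot|^2)-\gamma\Id$. For $\gamma<1$, the energy \eqref{eq:energy} has a unique stationary point $\prox_R(\by)$, and $\prox_R$ is $(1-\gamma)^{-1}$-Lipschitz.

\subsection{General Setting}

For $K\ge1$, the class $\mathcal R(d,K,\gamma)$ consists of the regularizers
\begin{equation}\label{eq:class}
R(x)=\sum_{k\le Kn}\psi_k(W_kx),\qquad W_k\in\R^{d\times Dn},
\end{equation}
for which there are $\gamma_k\ge0$ such that
\begin{equation}
\psi_k+\tfrac{\gamma_k}2|\cdot|^2\ \text{is convex},\qquad \sum_k\gamma_kW_k^TW_k\preceq\gamma\,\Id .
\end{equation}
Thus $K$ is the number of experts per pixel. The filters need not be local or shift-invariant, and there is no upper bound on the slopes or curvatures of the potentials. Total variation has $\gamma=0$ and the weakly convex ridge regularizer \cite{wcrr} has $\gamma=1$. An MFoE with $K$ groups of $d$ filters and strength $\lambda$ belongs to $\mathcal R(d,K,\lambda)$. Throughout,
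\begin{equation}
\Lambda=1+\log(Kn).
\end{equation}

Let $(a,y)$ be a random pair made of a target pixel and an input pixel, and let $(\ba,\by)$ consist of $n$ independent copies. The set of stationary points of \eqref{eq:energy} is $\mathcal S_R(\by)=\{x:\by-x\in\partial R(x)\}$. We define
\begin{equation}
\err(R)=\tfrac1n\,\E\dist^2\big(\ba,\mathcal S_R(\by)\big).
\end{equation}
A lower bound on $\err(R)$ holds for every convergent solver and every initialization. Our upper bounds have $\gamma\le\frac12$, so that $\err(R)$ is then the usual mean-square error of $\prox_R$.

\section{Main Results}

\subsection{Denoising}

\begin{theorem}\label{thm:hier}
For each $D\ge2$ there are $c,C>0$ with the following property. For every integer $q\ge C$, there is a random pixel $a$ with at most $2q$ values in the unit ball of $\R^D$ such that, for $y=a+\sigma Z$ with independent $Z\sim\mathcal N(0,\Id)$, and for all $\sigma\in(0,1]$, $d\le D$, and $n\ge1$, the following holds.
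\begin{enumerate}
\item Some $R\in\mathcal R(d,D,\frac12)$ with $(1\times1)$ convolutional filters satisfies
\[
\err(R)\le C\sigma^2\exp\big(-c\,q^{-2/d}/\sigma^2\big).
\]
For $d=D$, one expert per pixel suffices.
\item If $\gamma\ge1$ and $\sigma\ge C\gamma(q^{-1}\log q)^{1/d}$, then every $R\in\mathcal R(d,K,\gamma)$ satisfies
\[
\err(R)\ge(q\Lambda)^{-C}.
\]
\end{enumerate}
\end{theorem}

Each arity thus has its own critical noise level $q^{-1/d}$ on one and the same prior. A noise level between two consecutive critical values separates the corresponding arities.

\begin{corollary}\label{cor:gain}
Let $d\ge1$, $\gamma\ge1$, and $t\ge2$. There is a Gaussian denoising problem with $D=d+1$ on which, for every $n$, one convolutional expert of arity $d+1$ with at most $(\gamma t)^C$ parameters achieves
\[
\err\le C\sigma^2\exp(-ct^2),
\]
whereas every $R\in\mathcal R(d,K,\gamma)$ has
\[
\err(R)\ge\sigma^2(\gamma t\Lambda)^{-C}.
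\]
The constants depend only on $d$.
\end{corollary}

For fixed $\gamma$, a model of arity $d$ needs $Kn\ge\exp(t-1)$ to reduce the noise variance by a certain fixed power of $t$. To match the single expert of arity $d+1$, it needs doubly exponentially many terms. The proofs are in Appendix~\ref{app:hier}.

\subsection{Norm Regularizers}

We now ask how many experts of arity $d$ are needed to reproduce the output of the regularizer $\sum_iN(x_i)$, where $N$ is a norm on $\R^D$. Let $\mathcal Z_d$ be the closure, under pointwise convergence, of the finite sums of seminorms of rank at most $d$.

\begin{theorem}\label{thm:norm}
Let $N$ be a norm on $\R^D$ and let the target be $a=\prox_N(y)$. There are $c,C>0$, depending only on $N$ and $d$, such that the following holds.
\begin{enumerate}
\item If $N\in\mathcal Z_d$, then for every $\epsilon\in(0,1)$ some $R\in\mathcal R(d,C\epsilon^{-D},0)$ with $(1\times1)$ filters satisfies $\err(R)\le\epsilon\,\E|y|$ for every input law.
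\item If $N\notin\mathcal Z_d$, then for every $\gamma\ge1$ there is a finitely supported input law with $|y|\le C$ such that, for all $n$ and $K$, every $R\in\mathcal R(d,K,\gamma)$ satisfies
\[
\err(R)\ge c\,(\gamma\Lambda)^{-C}.
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:norms}
The $\ell_2$-norm belongs to $\mathcal Z_1$, and so does the $\ell_\infty$-norm on $\R^2$. For $D\ge3$, the $\ell_\infty$-norm on $\R^D$ does not belong to $\mathcal Z_{D-1}$.
\end{proposition}

Proposition~\ref{prop:norms} is classical and reflects the indecomposability of the cross-polytope \cite[Ch.~3]{schneider}. A short proof is included in Appendix~\ref{app:norm}, after that of Theorem~\ref{thm:norm}.

The MFoE uses the Moreau envelope $\rho^D_\mu$ of the $\ell_\infty$-norm. The proximal operator of $\rho^D_\mu$ subtracts from $y$ the projection of $y/(1+\mu)$ onto the $\ell_1$-ball, so it differs from that of the norm by at most $\mu|y|$. Hence, for $D\ge3$, fixed $\gamma$, and $\mu^2\le\epsilon$, reproducing this expert to accuracy $\epsilon$ with any smaller arity requires $Kn\ge\exp(\epsilon^{-c})$ once $\epsilon$ is small.

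The case of two channels is different. Since $\|x\|_\infty=\frac12|x_1+x_2|+\frac12|x_1-x_2|$, we have
\begin{equation}
\rho^2_\mu(x)=\rho^1_{\mu/2}\big(\tfrac{x_1+x_2}2\big)+\rho^1_{\mu/2}\big(\tfrac{x_1-x_2}2\big).
\end{equation}
An MFoE with $d=2$, whose potentials are differences of two such envelopes, is therefore exactly a univariate FoE with four filters per group. At noise level $25/255$, the scores in \cite{mfoe} are 28.68, 28.82, and 28.84~dB for $d=1,2,4$. Most of that gain is thus available to a univariate model. The exponential advantage of the $\ell_\infty$ design starts at three channels.

\subsection{Tightness}

\begin{theorem}\label{thm:upper}
Let $\psi=F-\frac\gamma2|\cdot|^2$, where $0\le\gamma\le\frac12$ and $F$ is a maximum of $J\ge2$ affine functions on $\R^D$. Let $a=\prox_\psi(y)$ with $\E|y|^2<\infty$. If $m\ge2$ divides $n$, then some $R\in\mathcal R(1,J^m+D,\gamma)$ satisfies
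\[
\err(R)\le C\,(1+\E|y|^2+\E|a|^2)/m,
\]
where $C$ is an absolute constant.
\end{theorem}

The construction, given in Appendix~\ref{app:upper}, turns one pixel in every block of $m$ into an epigraph variable. It applies to the $\ell_\infty$-norm and to the expert of Corollary~\ref{cor:gain}. For the $\ell_\infty$-norm with $D\ge3$, $d<D$, fixed $\gamma$, and $n=m$ of order $1/\epsilon$, the number of experts needed for accuracy $\epsilon$ therefore lies between $\exp(\epsilon^{-c})$ and $\exp(C/\epsilon)$.

\subsection{From One Pixel to the Whole Image}

Let $d\le D$ and $Q\ge\max(2,D)$. A \emph{$(d,Q)$-witness} is a random triple $(a,p,u)$ of vectors in the unit ball of $\R^D$, with finitely many values, such that
\begin{itemize}
\item[(W1)] $\E a=0$, $\E[aa^T]\succeq\Id/Q$, and every value of $a$ has probability at least $1/Q$;
\item[(W2)] $\E[u\,|\,a]=(1-\kappa)a$ for some $\kappa\in[0,1]$;
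\item[(W3)] $\E f(u)\le\E f(a)$ for all convex $f$ of rank at most $d$;
\item[(W4)] $\E\langle p,u-a\rangle\ge1/Q$.
\end{itemize}
If $\Phi$ is a sum of convex functions of rank at most $d$, then $p\in\partial\Phi(a)$ cannot hold almost surely, since it would give $\E\langle p,u-a\rangle\le\E\Phi(u)-\E\Phi(a)\le0$. The next theorem shows that this obstruction is stable on whole images.

\begin{theorem}\label{thm:transfer}
Let $(\ba,\bp,\mathbf u)$ consist of $n$ independent copies of a $(d,Q)$-witness. If $\Phi$ is a sum of $M$ convex functions of rank at most $d$ on $(\R^D)^n$, then
\[
\tfrac1n\,\E\dist^2\big((\ba,\bp),\gph\partial\Phi\big)\ge\big(Q(1+\log M)\big)^{-C},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof, in Appendix~\ref{app:transfer}, has three steps. A regression removes the auxiliary variables from the filters. Next, the diffuse parts of the remaining filters are shown to absorb almost none of the fluctuation of $\bp$ given $\ba$. Finally, their concentrated parts are shown to obey the one-pixel inequality.

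To apply the theorem to $R\in\mathcal R(d,K,\gamma)$, take $T\ge\gamma\ge1$ and $\Phi=(R+\frac\gamma2|\cdot|^2)/T$. Diagonalizing $\gamma\Id-\sum_k\gamma_kW_k^TW_k$ shows that $\Phi$ is a sum of at most $(K+D)n$ convex functions of rank at most $d$. If $x\in\mathcal S_R(\by)$, then $(\by+(\gamma-1)x)/T\in\partial\Phi(x)$. For $p=(y+(\gamma-1)a)/T$, this gives
\begin{equation}\label{eq:reduce}
\tfrac1n\,\E\dist^2\big((\ba,\bp),\gph\partial\Phi\big)\le2\err(R).
\end{equation}

\section{Conclusion}

At every level, one more variable per potential can be worth exponentially many experts, even when the smaller arity is allowed global filters and arbitrarily stiff potentials. For norms, the cone $\mathcal Z_d$ decides exactly when this happens.

The results have limits. The image laws are synthetic, so they do not quantify the gain on natural images. The exponents are not sharp. The lower bounds involve the total number $Kn$ of terms, and we do not know whether $K$ alone can replace it. Finally, (W2) restricts the method to targets with kinks, so the case of a fixed smoothing $\mu$ and an accuracy $\epsilon\ll\mu^2$ remains open.

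\appendix

\subsection{Proof of Theorem \ref{thm:hier} and Corollary \ref{cor:gain}}\label{app:hier}

Constants depend only on $D$. Put $h=D^{-1/2}$, $r=1/(4D)$, and $s_d=(q^{-1}\log q)^{1/d}$. Let $W_{d,j}$ extract the $d$ cyclically consecutive channels that start at channel $j$.

\medskip\noindent\textbf{The prior.}
Draw $q$ independent uniform points in $[0,r]^D$. Call a pair bad if, for some $d$ and $j$, its images under $W_{d,j}$ are within distance $c_0q^{-1/d}$. For $c_0=r/(4D^2)$, the expected number of bad pairs is at most $q/4$. With probability at least $\frac12$, there are at most $q/2$ of them.

Next, consider the tubes $\{z:|P(z-z_0)|\le s_d\}$, where $P$ is an orthogonal projector of rank $d$. Take $s_d$-nets of the cube and of the projectors. The part of any tube inside the cube then lies in one of $q^C$ fixed tubes of radius $4s_d$. Each of these has probability at most $Cs_d^d$. By Chernoff's inequality and a union bound, with probability greater than $\frac12$, every tube contains at most $C\log q$ points, for every $d$.

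Fix a sample with both properties and delete one point of each bad pair. Translate the remaining \emph{cloud} so that its mean is zero. It lies in the ball of radius $h/4$, and its uniform law $\nu$ satisfies
\begin{equation}\label{eq:tube}
\nu\{z:|P(z-z_0)|\le s_d\}\le Cs_d^d .
\end{equation}
Let $a$ have the law $\nu$ with probability $\frac12$ and be uniform on $\{-h,h\}^D$ otherwise. For large $q$, (W1) holds with $Q=2q$. If $\mathcal P$ is the support of $a$, then distinct points of $W_{d,j}\mathcal P$ are at distance at least $c_0q^{-1/d}$.

\medskip\noindent\textbf{Part 1.}
Let $\beta=c_0q^{-1/d}/4$ and
\[
\psi_j(z)=\max_{b\in W_{d,j}\mathcal P}\big(\beta\|z-b\|_\infty-\tfrac14|z-b|^2\big).
\]
The function $\psi_j+\frac14|\cdot|^2$ is a maximum of at most $4dq$ affine functions. By separation, $\psi_j(b)=0$ for $b\in W_{d,j}\mathcal P$, so $\partial\psi_j(b)$ contains the $\ell_1$-ball of radius $\beta$. Put
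\[
R(x)=\frac1D\sum_{i=1}^n\sum_{j=1}^D\psi_j(W_{d,j}x_i).
\]
Then $R\in\mathcal R(d,D,\frac12)$, and for $d=D$ the $D$ terms of a pixel coincide. The map $\prox_R$ acts pixelwise, is 2-Lipschitz, and returns $a_i$ whenever $\|y_i-a_i\|_\infty\le\beta/D$. Hence
\[
\err(R)\le4\sigma^2\,\E\big[|Z|^2\one\{\|Z\|_\infty>\beta/(D\sigma)\}\big],
\]
and the Gaussian tail bound gives the claim.

\medskip\noindent\textbf{Part 2.}
Write $s=s_d$. For large $q$, we have $1/q\le s\le h/20$. Let $\tilde a=a+s\operatorname{sign}(Z_1)e_1$ if $a$ is in the cloud, and $\tilde a=a$ otherwise. We first show that
\begin{equation}\label{eq:jitter}
\E f(\tilde a)\le(1+C_1s^2)\,\E f(a)
\end{equation}
for every convex $f\ge0$ of rank at most $d$ with $f(0)=0$.

Write $f=\phi\circ P$, where $P$ has rank $d$ and $\phi$ is defined on its range, and put $A=\E f(a)$. By convexity, $f\le2^{D+1}A$ on $[-h,h]^D$. Therefore $\phi$ is $CA$-Lipschitz on the ball of radius $h/2$.

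Let $\Gamma(w)$ be the mean of $\phi-\phi(w)$ over the ball of center $w$ and radius $4s$. If $|w-z|\le s$ and $|v|\le s$, then
\begin{equation}\label{eq:second}
\phi(z+v)+\phi(z-v)-2\phi(z)\le2^{d+1}\Gamma(w).
\end{equation}
Indeed, subtract from $\phi$ a supporting affine function at $w$. The result is nonnegative. Its value at $z\pm v$ is at most its mean over the ball of radius $2s$ around that point, hence at most $2^d\Gamma(w)$.

Take $v=sPe_1$ in \eqref{eq:second}, average over $|w-z|\le s$, and integrate over $z=Pa$ with $a\sim\nu$. By \eqref{eq:tube},
\[
\E f(\tilde a)-\E f(a)\le C\int_{|w|\le h/4+s}\Gamma(w)\,\mathrm dw .
\]
Now $2\Gamma(w)$ is the mean over $|v|\le4s$ of $\phi(w+v)+\phi(w-v)-2\phi(w)$. The integral of this second difference along a chord parallel to $v$ telescopes and is at most $CA|v|^2$. This proves \eqref{eq:jitter}.

Put $\kappa=C_1s^2$, which is at most $\frac12$ for large $q$, and $u=(1-\kappa)\tilde a$. Then (W2) holds. Since $\E u=\E a=0$, it suffices to check (W3) when $f\ge0=f(0)$. In that case,
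\[
\E f(u)\le(1-\kappa)\E f(\tilde a)\le(1-\kappa^2)\E f(a).
\]
Moreover, if $\sigma\ge6(C_1+1)\gamma s$, then $\gamma\le q$ and
\begin{equation}\label{eq:gain}
\E\langle\gamma a+\sigma Z,u-a\rangle\ge\tfrac16\sigma s-\gamma\kappa\ge s^2\ge q^{-2}.
\end{equation}

It remains to discretize the noise. For large $q$, there is a function $\tilde Z$ of $Z$ with finitely many values such that $|\tilde Z|\le q\Lambda$ and $\|Z-\tilde Z\|_{L^2}\le\exp(-q\Lambda)$. Let $T=2q\Lambda$. By \eqref{eq:gain}, the triple $(a,(\gamma a+\sigma\tilde Z)/T,u)$ is a $(d,T^3)$-witness. Theorem~\ref{thm:transfer}, \eqref{eq:reduce}, and the triangle inequality give
\[
\sqrt{2\err(R)}+\exp(-q\Lambda)\ge(q\Lambda)^{-C}.
\]
For large $q$, the exponential is at most half of the right-hand side, which proves Part~2.

\medskip\noindent\textbf{The corollary.}
Take $D=d+1$, $q=\lceil(C'\gamma t)^{2d(d+1)}\rceil$, and $\sigma=q^{-1/(d+1)}/t$, with $C'$ large. Apply Part~1 with arity $d+1$ and Part~2 with arity $d$. \hfill$\square$

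\subsection{Proof of Theorem \ref{thm:norm} and Proposition \ref{prop:norms}}\label{app:norm}

\noindent\textbf{Part 1.}
Take a $\delta$-net of the unit sphere with at most $(3/\delta)^D$ points, where $\delta\le\frac12$. Some finite sum $N'$ of seminorms of rank at most $d$ is within $\delta$ of $N$ on the net. By Carath\'eodory's theorem for cones, we may assume that it has at most $(3/\delta)^D$ terms. The Lipschitz constant of a seminorm is at most twice its maximum on the net, so $|N-N'|\le C\delta|\cdot|$.

Let $a'=\prox_{N'}(y)$. The strong convexity of the two energies gives
\[
|a-a'|^2\le(N-N')(a')-(N-N')(a)\le2C\delta|y|.
\]
It suffices to take $\delta$ proportional to $\epsilon$.

\medskip\noindent\textbf{Part 2.}
By the Hahn--Banach theorem, a finite combination of point evaluations separates $N$ from the closed convex cone $\mathcal Z_d$. We absorb the coefficients by homogeneity and introduce random signs. This gives symmetric random vectors $v,w$ with finitely many values in the unit ball such that
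\begin{equation}\label{eq:sep}
\E N(v)>\E N(w),\qquad \E S(v)\le\E S(w)
\end{equation}
for every seminorm $S$ of rank at most $d$. By adding small evaluations to the right-hand sides, we may assume that the values of $w$ span $\R^D$.

We claim that, for all small $\beta>0$ and all convex $f$ of rank at most $d$ with $f(0)=0$,
\begin{equation}\label{eq:dehom}
\E f(\beta v)\le\vartheta\,\E f(w),\qquad\vartheta=\beta(1+C\beta).
\end{equation}
By symmetry, we may take $f$ even, hence nonnegative. Let $A=\E f(w)$. Then $f\le CA$ on a fixed neighborhood of the origin, so its subgradients on the ball of radius $\beta$ have norm at most $CA$. The support function $S$ of the set of these subgradients is a seminorm of rank at most $d$. The subgradient inequality gives $f(\beta v)\le\beta S(v)$ and $S(w)\le f(w)+C\beta A$. With \eqref{eq:sep}, this proves \eqref{eq:dehom}.

Fix $\beta$ so small that $\beta\E N(v)>\vartheta\E N(w)$, and choose $g(z)\in\partial N(z)$ for each $z$. For $s\in(0,1]$, define
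\[
(a,y,u)=\begin{cases}(0,\ g(v),\ s\beta v)&\text{with probability }\frac1{1+\vartheta},\\[2pt]
(sw,\ sw+g(w),\ 0)&\text{otherwise}.\end{cases}
\]
Then $a=\prox_N(y)$. Condition (W2) holds with $\kappa=1$, and (W3) is \eqref{eq:dehom} applied to $f(s\,\cdot)-f(0)$. For $p=(y+(\gamma-1)a)/T$, we have
\begin{multline*}
(1+\vartheta)\,T\,\E\langle p,u-a\rangle\\
=s\big(\beta\E N(v)-\vartheta\E N(w)\big)-\vartheta\gamma s^2\E|w|^2 .
\end{multline*}
With $s=c/\gamma$ and $T=C\gamma$, the triple $(a,p,u)$ is a $(d,C'\gamma^2)$-witness. Theorem~\ref{thm:transfer} and \eqref{eq:reduce} complete the proof.

\medskip\noindent\textbf{The proposition.}
The Euclidean norm is a multiple of the spherical mean of $|\langle\theta,x\rangle|$, and the planar $\ell_\infty$-norm was decomposed in the main text.

Let $D\ge3$ and let $S$ be a seminorm that vanishes at some $v\ne0$. After a permutation and a scaling, $v_1=\|v\|_\infty=1$. Let $\varepsilon$ be uniform on $\{-1,1\}^D$, and let $l\mapsto l'$ be a permutation of $\{2,\dots,D\}$ without fixed points. The weights
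\begin{align*}
w_1&=(1+\varepsilon_1)\Big(1-\frac1D-\frac1D\sum_{j\ge2}v_j\varepsilon_j\Big),\\
w_l&=(1+\varepsilon_l)\Big(1+\frac1Dv_{l'}\varepsilon_1\varepsilon_{l'}\Big),\qquad l\ge2,
\end{align*}
are nonnegative, with $\E[w_1\varepsilon]=e_1-v/D$ and $\E[w_l\varepsilon]=e_l$. Thus $S(e_l)\le\E[w_lS(\varepsilon)]$ for every $l$. The even part of $\sum_lw_l$ is the constant $D-1/D$, so
\[
\sum_{l=1}^DS(e_l)\le\Big(D-\frac1D\Big)\E S(\varepsilon).
\]
This inequality extends to $\mathcal Z_{D-1}$, and the $\ell_\infty$-norm violates it. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

It suffices to treat one block of $m$ pixels. Let $x'$ collect its first $m-1$ pixels and let $t$ be the first channel of the last one. The function $G(x')=\sum_{i<m}F(x_i)$ is a maximum of $J^{m-1}$ affine functions $\ell$. For $L>0$, set
\[
R(x)=Lt+\sum_\ell\big(\ell(x')-Lt\big)_+-\tfrac\gamma2|x'|^2 .
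\]
This regularizer belongs to $\mathcal R(1,J^m+D,\gamma)$.

Let $t^*=G(a')/L$. At the point $(a',t^*e_1)$, all the arguments of $(\cdot)_+$ are nonpositive, and those of the maximizing $\ell$ are zero. Convex weights on the latter show that $\partial R$ contains $(\partial G(a')-\gamma a')\times\{0\}$, and hence $(y'-a',0)$. Therefore $\prox_R(y',t^*e_1)=(a',t^*e_1)$. Since $\prox_R$ is 2-Lipschitz,
\[
|\prox_R(y',y_m)-(a',a_m)|\le2|y_m|+|a_m|+3|t^*| .
\]
Choose $L$ such that $\E|t^*|^2\le1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

In this proof, $\lesssim$ and $O(\cdot)$ hide a factor $(Q(1+\log M))^C$ with $C$ absolute. Let $\eta^2$ be the left-hand side in the theorem. Fix $\theta\in(0,\frac12]$ with $\eta\le\theta^{12}$. It suffices to show that $1\lesssim\theta$. Set
\[
\tau=\theta^2,\qquad\alpha=\theta^7,\qquad\delta=\theta^8 .
\]
We may assume that $\alpha n\ge1$. Indeed, the direct sum of $\lceil1/\alpha\rceil$ copies of $\Phi$ has the same $\eta$. The conclusion for that sum gives $1/\theta\le(Q(1+\log M+8\log\frac1\theta))^C$, which implies $1\lesssim\theta$.

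Write $\Phi=\sum_k\Phi_k$, where the subgradients of $\Phi_k$ lie in a subspace $V_k$ of dimension at most $d$. For each configuration $\omega=(\ba,\bp,\mathbf u)$, choose a point $(x,g)$ of $\gph\partial\Phi$ nearest to $(\ba,\bp)$, and a decomposition
\[
g=\sum_kg_k,\qquad g_k\in\partial\Phi_k(x).
\]
Primes denote the same objects for other configurations. The distance $\Delta$ to the graph satisfies $\E\Delta^2=\eta^2n$. It is a 1-Lipschitz function on a set of diameter at most $\sqrt{8n}$, so $\Delta\le4\sqrt n$ and $|x|,|g|\le5\sqrt n$ for all $\omega$. Put
\begin{gather*}
v_k=g_k-g_k',\qquad B(\omega,\omega')=\langle g-g',x-x'\rangle,\\
\mathcal B=B(\omega,\omega')+B(\omega,\omega'')+B(\omega',\omega'')\lesssim n .
\end{gather*}

We use two standard facts about a random vector $\xi$ with independent centered blocks. Suppose that $|\xi_i|\lesssim1/\lambda$ and $\E|\xi_i|^2\lesssim1/\lambda$ for some $\lambda\in(0,1]$. Bessel's inequality gives
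\begin{equation}\label{eq:bessel}
\|\E[z\xi^T]\|_F^2\lesssim\lambda^{-1}\E|z|^2
\end{equation}
for every random vector $z$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bern}
\big\|\max_k|\langle w_k,\xi\rangle|\big\|_{L^2}\lesssim\lambda^{-1/2}+\beta/\lambda
\end{equation}
for any family of at most $dM$ fixed vectors with $|w_k|\le1$ and blocks $|w_{ki}|\le\beta$.

\begin{lemma}\label{lem:reg}
Fix $\omega$ and $\omega'$. Let $(\omega'',\xi)$ be random, with $\xi$ and $w_k$ as above, and let $L=\E[x''\xi^T]$. Then
\[
\sum_k\langle L^Tv_k,w_k\rangle\lesssim\|\mathcal B\|_{L^2}\,(\lambda^{-1/2}+\beta/\lambda).
\]
In particular, $\sum_k|L^Tv_k|\lesssim n$ if $\lambda=1$.
\end{lemma}

\begin{IEEEproof}
Let $H_k(\omega''|\omega)=\Phi_k(x'')-\Phi_k(x)-\langle g_k,x''-x\rangle$. These numbers are nonnegative, and $\sum_k[H_k(\omega''|\omega)+H_k(\omega|\omega'')]=B(\omega,\omega'')$. Since
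\[
\langle v_k,x''-x\rangle=H_k(\omega''|\omega')-H_k(\omega|\omega')-H_k(\omega''|\omega),
\]
we have $\sum_k|\langle v_k,x''-x\rangle|\le\mathcal B$. Because $\E\xi=0$, the sum in the lemma equals $\E\sum_k\langle v_k,x''-x\rangle\langle w_k,\xi\rangle$. Apply the Cauchy--Schwarz inequality and \eqref{eq:bern}.
\end{IEEEproof}

\begin{lemma}\label{lem:lev}
Let $\Pi$ be a square matrix, and let $E$ be a matrix with the same number of rows and with column blocks $E_i$. All but at most $4\delta^{-2}(\|\Pi-\Id\|_F^2+\|E\|_F^2)$ indices $i$ satisfy
\begin{equation}\label{eq:lev}
|E_i^Tv|\le\delta\,(|\Pi^Tv|+|E^Tv|)\quad\text{for all }v .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the singular value decomposition of $\Pi-\Id$, there is a subspace $U$ of codimension at most $4\|\Pi-\Id\|_F^2$ on which $|\Pi^Tv|\ge|v|/2$. Let $Av=(\Pi^Tv,E^Tv)$. Choose an orthonormal basis $(Ab_j)$ of the range of $A$ that begins with a basis of $A(U)$ for which $b_j\in U$. Put $\ell_i=\sum_j|E_i^Tb_j|^2$. Expanding $Av$ in this basis gives $|E_i^Tv|^2\le\ell_i|Av|^2$.

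The matrix formed by the initial vectors $b_j\in U$ has operator norm at most 2, so they contribute at most $4\|E\|_F^2$ to $\sum_i\ell_i$. Each of the others contributes at most 1, and there are at most $\operatorname{codim}U$ of them. Markov's inequality bounds the number of $i$ with $\ell_i>\delta^2$.
\end{IEEEproof}

\medskip\noindent\textbf{Step 1: Effective filters.}
Let $\hat a_i=\E[aa^T]^{-1}a_i$ and $\Pi=\E[x\,\hat{\ba}^T]$. Denote by $\Pi_i$ the column block of pixel $i$. Since $\E[\ba\hat\ba^T]=\Id$, \eqref{eq:bessel} and Lemma~\ref{lem:reg} give
\begin{equation}\label{eq:mass}
\|\Pi-\Id\|_F^2\lesssim\eta^2n,\qquad\sum_k|\Pi^Tv_k|\lesssim n ,
\end{equation}
the latter for every pair $\omega,\omega'$. The \emph{head} of expert $k$ is the deterministic set
\[
S_k=\{i:\ |w_i|>\tau|w|\ \text{for some }w\in\Pi^TV_k\}.
\]
An orthonormal basis of $\Pi^TV_k$ shows that $|S_k|\le d/\tau^2$.

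From now on, $\omega$ is random and $\omega'$ is a conditionally independent copy given $\ba$, so that $\ba'=\ba$. Put $\zeta_i=u_i-(1-\kappa)a_i$. By (W2), the $\zeta_i$ are independent and centered given $(\ba,\omega')$, and $|\zeta_i|\le2$. For weights $\chi_i=\chi_i(\ba)\in[0,1]$, define $\zeta^\chi=(\chi_i\zeta_i)_i$ and
\[
\mathcal H(\chi)=\E\sum_k\sum_{i\in S_k}\chi_i\langle\Pi_i^Tv_k,\zeta_i\rangle .
\]
We bound $\mathcal H(\chi)$ from below in Step~2 and from above in Step~3. In both steps, $I$ is a random set, independent of $(\omega,\omega')$, that contains each pixel independently with probability $\alpha$.

\medskip\noindent\textbf{Step 2: The tails are negligible.}
Form $\ba''$ by resampling the pixels of $\ba$ in $I$, and complete it to a configuration $\omega''$ by a fresh draw from the conditional law. Let
\[
\xi_i=\alpha^{-1}\one\{i\in I\}\,\hat a_i'',\qquad L_\ba=\E[x''\xi^T|\,\ba].
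\]
The vector $\xi$ is independent of $(\omega,\omega')$ and satisfies our assumptions with $\lambda=\alpha$. The law of $(\omega'',\xi)$ given $(\omega,\omega')$ depends only on $\ba$. Since $\E[\ba''\xi^T|\,\ba]=\Id$, \eqref{eq:bessel} gives
\begin{equation}\label{eq:La}
\E\|L_\ba-\Id\|_F^2\lesssim\eta^2n/\alpha .
\end{equation}

The three configurations have the same law, and their targets agree outside $I$. Hence $\mathcal B\lesssim|I|+\sqrt n(\Delta+\Delta'+\Delta'')$. As $\eta\le\alpha$ and $\alpha n\ge1$, the variable
\[
\Theta=1+(\alpha n)^{-1}\,\E[\mathcal B^2|\,\omega,\omega']^{1/2}
\]
satisfies $\E\Theta^2\lesssim1$. Put $s_k=L_\ba^Tv_k$. For each $(\omega,\omega')$, Lemma~\ref{lem:reg} yields
\begin{equation}\label{eq:kfun}
\sum_k\langle s_k,w_k\rangle\lesssim(\sqrt\alpha+\beta)\,\Theta n
\end{equation}
whenever $|w_k|\le1$ and $|w_{ki}|\le\beta$. With $\beta=1$ and \eqref{eq:mass}, the numbers $m_k=|s_k|+|\Pi^Tv_k|$ satisfy $\sum_km_k\lesssim\Theta n$.

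Let $G_\ba$ be the set of pixels that satisfy \eqref{eq:lev} for $E=L_\ba-\Pi$. Then
\begin{gather}
\E|G_\ba^c|\lesssim\frac{\eta^2n}{\alpha\delta^2}\le\theta n,\label{eq:bad1}\\
|s_{ki}-\Pi_i^Tv_k|\le2\delta m_k\quad\text{for }i\in G_\ba .\label{eq:close}
\end{gather}
Let $t_k$ be the restriction of $s_k$ to $G_\ba\setminus S_k$. Its blocks have norm at most $3\tau m_k$. Taking $w_k=t_k/m_k$ in \eqref{eq:kfun}, with $0/0=0$, gives $\sum_k|t_k|^2/m_k\lesssim\tau\Theta n$. By the Cauchy--Schwarz inequality,
\[
\sum_k|t_k|\lesssim\sqrt\tau\,\Theta n=\theta\,\Theta n .
\]
Each $t_k$ lies in a subspace of dimension at most $d$ that depends only on $\ba$. Let $\Xi$ be the largest norm of the projection of $\zeta^\chi$ onto one of these subspaces. Applying \eqref{eq:bern} given $\ba$ to orthonormal bases, we get $\E\Xi^2\lesssim1$. Therefore
\begin{equation}\label{eq:tail}
\E\sum_k|\langle t_k,\zeta^\chi\rangle|\lesssim\theta n\,\E[\Theta\Xi]\lesssim\theta n .
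\end{equation}

On the other hand, $\E\langle g',L_\ba\zeta^\chi\rangle=0$ and $\E|(L_\ba-\Id)\zeta^\chi|^2\le4\E\|L_\ba-\Id\|_F^2$. By \eqref{eq:La},
\[
\E\sum_k\langle s_k,\zeta^\chi\rangle=\E\langle g,L_\ba\zeta^\chi\rangle=\E\langle\bp,\zeta^\chi\rangle+O\Big(\frac{\eta n}{\sqrt\alpha}\Big).
\]
Suppose that $\chi$ vanishes outside $G_\ba$, and split $s_k$ into its head and its tail. The tails are bounded by \eqref{eq:tail}. By \eqref{eq:close}, the heads contribute $\mathcal H(\chi)+O(\delta\tau^{-2}n)$. Thus
\begin{equation}\label{eq:lower}
\E\langle\bp,\zeta^\chi\rangle\le\mathcal H(\chi)+O(\theta n).
\end{equation}

\medskip\noindent\textbf{Step 3: The heads obey the one-pixel inequality.}
Let $\EI$ be the expectation given $\mathcal I=(I,(a_j)_{j\notin I})$, and let $\bar x=\EI x$. For $i\in I$ and a value $b$ of $a$, define
\[
z_i(b)=\EI[x\,|\,a_i=b]-\bar x,\qquad r_i(b)=z_i(b)-\Pi_ib .
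\]
We have $z_i(b)=\EI[x\,\xi_{i,b}]$ for
\[
\xi_{i,b}=\frac{\one\{a_i=b\}}{\mathbb P(a=b)}-1 .
\]
Given $\mathcal I$, the blocks $(\xi_{i,b})_b$ satisfy our assumptions with $\lambda=1$. Moreover, $\EI[\ba\,\xi_{i,b}]$ equals $b$ at pixel $i$ and vanishes elsewhere.

Let $E$ be the matrix with columns $r_i(b)$, grouped by $i\in I$. By \eqref{eq:bessel}, Lemma~\ref{lem:reg}, and \eqref{eq:mass}, we have $\E\|E\|_F^2\lesssim\eta^2n$, and $\sum_k|E^Tv_k|\lesssim n$ for every pair of configurations. Let $G_{\mathcal I}\subset I$ be the set of pixels that satisfy \eqref{eq:lev} for this $E$. Then
\begin{equation}\label{eq:bad2}
\E|I\setminus G_{\mathcal I}|\lesssim\eta^2n/\delta^2\le\alpha\theta n .
\end{equation}
Fix a configuration $\omega^\circ$. By \eqref{eq:lev}, the numbers
\[
\varrho_k=\EI\max_{i\in G_{\mathcal I},\,b}|\langle g_k-g_k^\circ,r_i(b)\rangle|
\]
satisfy $\sum_k\varrho_k\lesssim\delta n$. Finally, for $i\in I$, put
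\[
c_k=\EI\langle g_k,x-\bar x\rangle,\qquad c_{ki}=\EI\langle g_k,x-\bar x-z_i(a_i)\rangle .
\]
Suppose that, given $\mathcal I$, a random vector $\tilde x$ has the same law as a conditional expectation of $x$. The subgradient inequality and Jensen's inequality then give
\begin{equation}\label{eq:jensen}
\EI\langle g_k,\tilde x-x\rangle\le\EI\Phi_k(\tilde x)-\EI\Phi_k(x)\le0,
\end{equation}
however $\tilde x$ is coupled with $\omega$. In particular, $c_k\ge0$ and $c_{ki}\ge0$.

Fix $\mathcal I$, an expert $k$, and a pixel $i\in G_{\mathcal I}$. Let $P$ be the orthogonal projector of $\R^D$ onto $\Pi_i^TV_k$, and let
\[
u^*=(1-\kappa)a_i+\one\{i\in G_\ba\}\,\zeta_i .
\]
By Jensen's inequality given $\ba$, and by (W3), every convex $\phi$ satisfies
\[
\EI\phi(Pu^*)\le\E\phi(Pu)\le\E\phi(Pa).
\]
Strassen's theorem \cite{strassen} states that two laws in convex order admit a martingale coupling. We use it to draw a copy of $Pa$ given $Pu^*$, and then lift this copy with the conditional law of $a$ given $Pa$. The result is a random vector $b$ that has the law of $a$ given $\mathcal I$ and satisfies $\EI[Pb\,|\,\omega]=Pu^*$. Since $\Pi_i^Tg_k$ lies in the range of $P$,
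\begin{multline}\label{eq:coupled}
\EI\big[\one\{i\in G_\ba\}\langle\Pi_i^Tg_k,\zeta_i\rangle\big]\\
=\EI\langle g_k,\Pi_ib-(1-\kappa)\Pi_ia_i\rangle .
\end{multline}
Substitute $\Pi_i=z_i-r_i$ on the right. The vectors $r_i(b)$ and $r_i(a_i)$ are centered, so we may subtract $g_k^\circ$ in their terms, which then contribute at most $2\varrho_k$. Next, \eqref{eq:jensen} with $\tilde x=\bar x+z_i(b)$ gives $\EI\langle g_k,z_i(b)\rangle\le c_k$, while $\EI\langle g_k,z_i(a_i)\rangle=c_k-c_{ki}$. Hence
\begin{equation}\label{eq:head}
\EI\big[\one\{i\in G_\ba\}\langle\Pi_i^Tg_k,\zeta_i\rangle\big]\le\kappa c_k+c_{ki}+2\varrho_k .
\end{equation}

We sum \eqref{eq:head} over the pairs $(k,i)$ with $i\in G_{\mathcal I}$ and $S_k\cap I=\{i\}$, and take expectations. Each expert occurs at most once. For the right-hand side, we use
\[
\E\sum_kc_k=\E\langle g,x-\bar x\rangle=\alpha n\,\E\langle p,a\rangle+O(\eta n).
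\]
Revealing $a_i$ amounts to removing $i$ from $I$, so that
\[
\E[\one\{i\in I\}c_{ki}]=\frac\alpha{1-\alpha}\E[\one\{i\notin I\}c_k]\le2\alpha\,\E c_k .
\]
The right-hand side is therefore at most
\[
\kappa\alpha n\,\E\langle p,a\rangle+O(\eta+\alpha^2\tau^{-2}+\delta)\,n .
\]

On the left-hand side, all indicators are functions of $(I,\ba)$. Since $\zeta_i$ is centered given $(I,\ba,\omega')$, we may replace $g_k$ by $v_k$. We then relax the condition $S_k\cap I=\{i\}$ to $i\in S_k$. As $I$ is independent of $(\omega,\omega')$, this changes the sum by at most
\[
2\alpha^2\,\E\sum_k|S_k|\sum_{i\in S_k}|\Pi_i^Tv_k|\lesssim\alpha^2\tau^{-3}n ,
\]
by the Cauchy--Schwarz inequality and \eqref{eq:mass}. The resulting sum is $\alpha\mathcal H(\chi)$ for the weights
\[
\chi_i(\ba)=\alpha^{-1}\,\mathbb P(i\in G_{\mathcal I}\cap G_\ba\,|\,\ba)\in[0,1].
\]
Each of $\eta/\alpha$, $\alpha\tau^{-3}$, and $\delta/\alpha$ is at most $\theta$. Division by $\alpha$ gives
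\begin{equation}\label{eq:upper}
\mathcal H(\chi)\le\kappa n\,\E\langle p,a\rangle+O(\theta n).
\end{equation}

\medskip\noindent\textbf{End of the proof.}
These weights vanish outside $G_\ba$, so \eqref{eq:lower} applies. By \eqref{eq:bad1} and \eqref{eq:bad2},
\[
\E\sum_i(1-\chi_i)\le\E|G_\ba^c|+\alpha^{-1}\E|I\setminus G_{\mathcal I}|\lesssim\theta n .
\]
Hence $\E\langle\bp,\zeta^\chi\rangle=n\,\E\langle p,u-(1-\kappa)a\rangle+O(\theta n)$. Together, \eqref{eq:lower} and \eqref{eq:upper} now give $\E\langle p,u-a\rangle\lesssim\theta$. By (W4), $1\lesssim\theta$. \hfill$\square$

\end{document}
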